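# On difference-based variance estimation in high dimensions when the error distribution has a singularity

Claude

*Autonomous unpublished manuscript*

**Summary.** We study estimation of the noise variance from $N$ observations in nonparametric regression on $[0,1]^d$, with i.i.d. errors having a finite fourth moment. On a regular grid, $\sqrt N$-consistency is known to require $d/4$ derivatives of the signal if the error law is normal or unrestricted. We remove this requirement for a nonparametric class of *unknown* error laws. Suppose that the characteristic function of the errors has an asymptotic expansion in powers of the frequency, with leading order $|\omega|^{-\lambda}$. If $\lambda<5/2$, a suitably tuned, bias-corrected difference estimator attains the asymptotic mean squared error of the oracle estimator, for every dimension, every design and every positive Hölder exponent. This covers all piecewise smooth error densities with a jump or a corner. For larger $\lambda$ the loss is an arbitrarily small power of $N$, and the constant $5/2$ cannot be increased in a locally uniform sense. For densities with a jump and only $a$ derivatives elsewhere, and Hölder exponent $\gamma\le1$, the minimax mean squared error on a grid is of order $N^{-1}+N^{-(2a+4)\gamma/d}$. For these densities the threshold $d/4$ becomes $d/(2a+4)$.

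## 1. Introduction

Consider the regression model

$$Y_i=g(t_i)+\varepsilon_i,\qquad t_i\in[0,1]^d,\quad i=1,\dots,N,\tag{1}$$

where the quantity of interest is $\sigma^2=E[\varepsilon_i^2]$. Difference-based estimators avoid fitting $g$ by averaging squared contrasts of neighbouring observations. They go back to von Neumann (1941), and were developed by Gasser et al. (1986) and Hall et al. (1990, 1991). Kernel methods (Hall and Marron (1990)) and regression on squared differences (Tong and Wang (2005)) achieve, for sufficiently smooth $g$, the asymptotic mean squared error (MSE) of the oracle estimator

$$\hat\sigma_*^2=\frac1N\sum_{i=1}^N\varepsilon_i^2 .\tag{2}$$

In high dimensions the bias is the main obstacle. Munk et al. (2005, Theorem 5) proved that polynomial difference schemes on a grid are $\sqrt N$-consistent if $g$ has more than $d/4$ continuous derivatives. For normal errors the threshold $d/4$ cannot be lowered; see Spokoiny (2002), Wang et al. (2008) and Cai et al. (2009).

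Random designs permit better rates below the threshold (Robins et al. (2008); Shen et al. (2020); Dobriban et al. (2026)). For smoothness $s<d/4$ and a rough design density, Aronow and Lopatto (2026) showed that the minimax root MSE has exponent $4s/(d+4s)$ if $s\le1$ and $2(s+1)/(d+4)$ if $s>1$, in a model where the error law may depend on the covariate. All of these rates are slower than $N^{-1/2}$ by a power of $N$, and their exponents tend to zero as $d$ grows.

We show that the threshold disappears when the errors are i.i.d. and their density has a jump, a corner or a comparable singularity, and is smooth otherwise. The density need not be known, nor the position or size of the singularity. Under the condition of Definition 2 with $\lambda<5/2$, we obtain

$$MSE[\hat\sigma^2]=\frac{\sigma^4}{N}(\gamma_4-1)+o(N^{-1}),\qquad \gamma_4=\sigma^{-4}E[\varepsilon_i^4],\tag{3}$$

for any $d$, any design and any Hölder continuous $g$. Compared with Theorem 5 of Munk et al. (2005), the smoothness requirement no longer grows with $d$, no grid is needed, and the constant is that of the oracle. The price is the assumption on the errors, and the normal case shows that some such assumption is unavoidable. The estimator can be modified so that the earlier guarantees survive when the assumption fails (Remark 2).

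The reason for the improvement is as follows. The differences $Y_i-Y_j$ are distributed like $\varepsilon_i-\varepsilon_j$ plus a small contribution from the signal, and the bias is half the variance of this contribution. A singularity of the error density, wherever it lies, produces a singularity of the density of $\varepsilon_i-\varepsilon_j$ at the origin. The signal blurs this singularity, and the amount of blurring can be measured.

Several ingredients have precedents. Mackey et al. (2018) and Jin et al. (2025) showed that non-normal noise reduces nuisance bias in partially linear models. The cumulant estimators of Jin et al. have bias of order $r$ in the nuisance error for the $r$th cumulant, so they give no gain for the variance itself. Bonhomme et al. (2024) remove bias to high order when the likelihood is known. In deconvolution, Butucea and Matias (2005) and Kneip et al. (2015) use irregularity of one component to identify the scale of another component of known shape; here neither shape is known. Combining values of a log empirical characteristic function to isolate its quadratic term is a device of Belomestny and Reiß (2006) and Jacod and Todorov (2014). Our elimination steps are versions of Prony's method and of Wiener–Hopf factorization. The lower bounds use the idea, found in Wang et al. (2008), of letting the signal imitate noise.

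Section 2 recalls what is known for unrestricted errors and introduces the basic estimator. Section 3 contains the main theorem, and Section 4 gives exact minimax rates for error densities of finite smoothness. All proofs are collected in the Appendix.

## 2. Difference estimators for unrestricted errors

Throughout, the errors are i.i.d. with $E[\varepsilon_i]=0$, $\sigma^2>0$ and $E[\varepsilon_i^4]<\infty$. Their characteristic function is denoted by $\varphi$. For $0<\gamma\le1$ and $c>0$ let

$$Lip_\gamma(c)=\{g:[0,1]^d\to\mathbb R:\ |g(x)-g(y)|\le c\|x-y\|^\gamma\text{ for all }x,y\}.$$

Every continuously differentiable function belongs to one of these classes. The design is arbitrary unless stated otherwise. Our upper bounds are uniform in the design, so they also apply to any random design that is independent of the errors.

For lower bounds we use *separated* designs, meaning that $\|t_i-t_j\|\ge c_0N^{-1/d}$ for $i\ne j$ and a fixed $c_0>0$. The regular grid is an example. For a class $\mathcal F$ of error laws, write

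$$\mathcal R_N(\mathcal F)=\inf_{\tilde\sigma^2}\ \sup_{g\in Lip_\gamma(c),\,F\in\mathcal F}E(\tilde\sigma^2-\sigma^2)^2 .$$

The following result is our benchmark. It is not used in the proofs.

**THEOREM 1** (Munk et al. (2005); Wang et al. (2008); Cai et al. (2009)). *On the regular grid, let $g$ range over a Hölder ball of smoothness $s>0$. A polynomial difference estimator of sufficiently high order has variance $O(N^{-1})$ and bias $O(N^{-2s/d})$. For normal errors no estimator has maximal MSE of smaller order than $N^{-1}+N^{-4s/d}$.*

**Definition 1.** *Let $L\ge1$ and $b\ge2$ be integers with $bL^d\le N/2$. Partition $[0,1]^d$ into $L^d$ cubes of side $1/L$. Within each cube, group the design points into blocks of exactly $b$ points, discarding fewer than $b$. Let $n\ge N-bL^d$ be the number of retained points. Let $\mathcal P$ be the set of ordered pairs $(i,j)$, $i\ne j$, that lie in a common block, so that $|\mathcal P|=n(b-1)$. The block difference estimator is*

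$$\hat\sigma_0^2=\frac1{2|\mathcal P|}\sum_{(i,j)\in\mathcal P}(Y_i-Y_j)^2 .$$

For $g\in Lip_\gamma(c)$ and $(i,j)\in\mathcal P$, the differences $\theta_{ij}=g(t_i)-g(t_j)$ satisfy

$$|\theta_{ij}|\le h:=c(\sqrt d/L)^\gamma .\tag{4}$$

Let $\nu$ be their empirical distribution, which is symmetric, and put

$$v=\int\theta^2\,d\nu(\theta),\qquad M(z)=\int e^{z\theta/h}\,d\nu(\theta),\quad z\in\mathbb C .$$

**LEMMA 1.** *(a) With $C$ depending only on an upper bound for $E[\varepsilon_i^4]$,*

$$E\Big(\hat\sigma_0^2-\frac v2-\hat\sigma_*^2\Big)^2\le\frac CN\Big(\frac1b+h^2+\frac{bL^d}N\Big).$$

*(b) On $|z|\le1$ we have $|M(z)-1|\le0.6$. Hence $\log M$ is even, analytic and bounded by an absolute constant there, and $(\log M)''(0)=v/h^2$.*

It therefore suffices to estimate the single number $v$ with error $o(N^{-1/2})$.

## 3. Arbitrarily rough signals

### 3.1. Error laws of finite order

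**Definition 2.** *The error law has order $\lambda\ge0$ if there are distinct real numbers $x_1,\dots,x_{p_0}$, exponents $\lambda=\lambda_0<\lambda_1<\dots\to\infty$ and complex numbers $c_{p,j}$, with $c_{p,0}\ne0$ for some $p$, such that for every $m\ge1$*

$$\Big|\varphi(\omega)-\sum_{p=1}^{p_0}\sum_{j<m}c_{p,j}\,e^{\mathrm i\omega x_p}\,\omega^{-\lambda_j}\Big|\le C_m\,\omega^{-\lambda_m},\qquad\omega\ge1 .\tag{5}$$

This is a refined form of the "ordinary smooth" condition in deconvolution (Fan (1991)). It allows $\varphi$ to have zeros.

**EXAMPLE 1.**

(a) Let the density be infinitely differentiable off finitely many points, with bounded and integrable derivatives. Suppose the lowest derivative that has a jump is the $q$th. Integration by parts gives (5) with $\lambda_j=q+1+j$. Thus uniform, centred exponential and truncated normal errors have order 1, and Laplace and triangular errors have order 2.

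(b) The centred gamma law with shape $\alpha$ has order $\alpha$, with $\lambda_j=\alpha+j$. The centred beta law with parameters $\alpha,\beta$ has order $\min(\alpha,\beta)$ (Erdélyi (1956), Section 2.8). Finitely supported laws have order 0.

(c) The order is unchanged by mixing with a law whose characteristic function decreases faster than every power. For instance, a normal law contaminated by any positive fraction of Laplace noise has order 2.

### 3.2. The bias correction

Choose $\kappa>0$, $\eta\in(0,1)$ and an integer $J\ge2$, and set

$$L=\lceil N^{1/(2d)}\rceil,\qquad b=\lceil N^{1/4}\rceil,\qquad T=N^\kappa,\qquad H=T^{1-\eta}.$$

Let $K$ be a real, infinitely differentiable kernel supported in $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le J$. Define

$$\hat\Phi(\omega)=\frac1{|\mathcal P|}\sum_{(i,j)\in\mathcal P}\int K(u)\cos\{(\omega+Hu)(Y_i-Y_j)\}\,du .$$

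If $\hat\Phi(2^lT)\le0$ for some $l\in\{0,\dots,3J+1\}$, put $\hat v=0$. Otherwise, for a trial value $x$, put

$$y_l(x)=\log\hat\Phi(2^lT)+\tfrac12\,x\,4^lT^2,\qquad l=0,\dots,3J+1 .$$

A polynomial $Q(z)=\sum_mq_mz^m$ acts on sequences as the difference scheme $(Qy)_l=\sum_mq_my_{l+m}$. Let

$$Q_0(z)=(z-1)^2\prod_{j=2}^J(z-4^j),\qquad R_\rho(z)=\prod_{j=1}^J(z-\rho_j).$$

Define $\hat v$ as the smallest minimizer over $x\in[0,T^{-2}]$ of

$$\min_{\rho\in[0,1]^J}\ \max_{0\le l\le J}\big|(Q_0R_\rho\,y(x))_l\big| .\tag{6}$$

The corrected estimator is

$$\hat\sigma^2=\hat\sigma_0^2-\hat v/2 .\tag{7}$$

In (6), the factor $Q_0$ removes a linear trend in $l$ and the higher cumulants of $\nu$. The factor $R_\rho$ removes the unknown negative powers of $\omega$ contributed by the errors.

Let $\Lambda_\kappa$ be the finite set of numbers in $(0,1/\kappa)$ that are sums of terms $\lambda_j-\lambda$, $j\ge1$, with repetitions allowed.

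**THEOREM 2.** *Let $d\in\mathbb N$, $0<\gamma\le1$ and $c>0$, and let the error law have order $\lambda$. Assume that*

$$\kappa\le\min\Big(\frac\gamma{4d},\frac1{25}\Big),\qquad J\ge\max\Big(\frac1{\kappa\eta},\ \#\Lambda_\kappa\Big).\tag{8}$$

*Then for $N\ge N_0$, every design and every $g\in Lip_\gamma(c)$,*

$$E(\hat\sigma^2-\hat\sigma_*^2)^2\le\frac CN\Big(T^{-2}+T^{2\lambda-5+\eta}+T^{4\lambda-4}N^{-1/4}\Big).\tag{9}$$

*The constants $C$ and $N_0$ do not depend on the design or on $g$. They depend on the error law only through the $x_p$, $\lambda_j$, $c_{p,j}$ and upper bounds for the $C_m$ and for $E[\varepsilon_i^4]$. In particular:*

*(a) If $\lambda<5/2$ and $\eta<5-2\lambda$, then (3) holds uniformly in the design and in $g\in Lip_\gamma(c)$, and $\sqrt N(\hat\sigma^2-\sigma^2)$ is asymptotically normal with mean 0 and variance $\sigma^4(\gamma_4-1)$.*

*(b) For every $\lambda$, $MSE[\hat\sigma^2]=O(N^{-1+4\lambda\kappa})$, where $\kappa$ may be chosen arbitrarily small.*

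**REMARK 1.** The tuning requires a lower bound for $\gamma$ and a sufficiently large $J$. The latter is analogous to the order of a polynomial difference scheme. If all $\lambda_j-\lambda$ are integers, then $\#\Lambda_\kappa<1/\kappa$, so (8) does not involve the error law. Hence one estimator, with $\eta=1/2$, satisfies (3) simultaneously for all densities in Example 1(a) with a jump or a corner.

**REMARK 2.** The correction can be protected against failure of (5). Let $\hat\sigma_1^2$ have variance $O(N^{-1})$ and absolute bias at most a known number $\epsilon_N$, for example a polynomial difference estimator on a given Hölder ball. Let $\tilde\sigma^2$ be the point of $[\hat\sigma_1^2-\epsilon_N,\hat\sigma_1^2+\epsilon_N]$ nearest to $\hat\sigma^2$. Then

$$|\tilde\sigma^2-\hat\sigma_1^2|\le\epsilon_N,\qquad|\tilde\sigma^2-\sigma^2|\le\max\big(|\hat\sigma^2-\sigma^2|,\ |\hat\sigma_1^2-E\hat\sigma_1^2|\big).$$

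The second inequality holds because the distance from $\sigma^2$ to the interval is at most $|\hat\sigma_1^2-E\hat\sigma_1^2|$.

By the first inequality, $\tilde\sigma^2$ has MSE $O(N^{-1}+\epsilon_N^2)$ for every error law. If $\epsilon_N=o(N^{-1/2})$, it also has the same first order MSE expansion as $\hat\sigma_1^2$. By the second inequality, it is $\sqrt N$-consistent whenever Theorem 2(a) applies.

### 3.3. The constant 5/2

Let $C_c^\infty$ denote the infinitely differentiable functions with compact support. Suppose that $f$ and $f_N=f+N^{-1/2}u$ are error densities, with $u\in C_c^\infty$ fixed. They have the same expansion (5), with uniformly bounded $C_m$. So if $\lambda<5/2$, Theorem 2 gives

$$\limsup_N N\,\mathcal R_N(\{f,f_N\})\le\sigma^4(\gamma_4-1),$$

whatever $u$ is. Beyond $5/2$, no finite bound of this kind holds in general.

**THEOREM 3.** *Let the design be separated, $\gamma<d/4$ and $\lambda>5/2$. There is an error density $f$ of order $\lambda$ with the following property. For every $\Gamma>0$ there is $u\in C_c^\infty$ such that, for all large $N$, $f_N=f+N^{-1/2}u$ is an error density and $N\,\mathcal R_N(\{f,f_N\})\ge\Gamma$.*

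## 4. Error densities of finite smoothness

Condition (5) asks for an expansion to all orders. We now determine what is possible when the density has a jump but only finitely many derivatives elsewhere.

**Definition 3.** *For $a\in\mathbb N$ and $A\ge2$, let $\mathcal F_a(A)$ consist of the centred densities $f$ with $\int x^4f(x)\,dx\le A$ for which there are at most $A$ points $x_p$, at mutual distance at least $1/A$, such that:*

*(i) off these points $f$ is $a$ times continuously differentiable, with $\sup|f^{(j)}|\le A$ and $\int|f^{(j)}|\le A$ for $0\le j\le a$;*

*(ii) $\sum_p\{f(x_p+)-f(x_p-)\}^2\ge1/A$.*

For this class there is a correction in closed form. Fix $\chi\in C_c^\infty$, supported in $[-2,2]$ and equal to 1 on a neighbourhood of $[-1,1]$. With $h$ from (4), put

$$\psi_z(x)=\frac{d^{a+1}}{dx^{a+1}}\{\chi(x)e^{zx}\},\qquad\hat U(z)=\frac1{|\mathcal P|}\sum_{(i,j)\in\mathcal P}\psi_z\Big(\frac{Y_i-Y_j}h\Big).$$

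Let $\hat v_a$ be the point of $[0,h^2]$ nearest to

$$\operatorname{Re}\ \frac{h^2}{2\pi\mathrm i}\oint_{|z|=1}\frac{\hat U'(z)}{\hat U(z)}\,\frac{dz}{z^2},\tag{10}$$

with $\hat v_a=0$ if $\hat U$ has a zero on the unit circle. Define $\hat\sigma_a^2=\hat\sigma_0^2-\hat v_a/2$.

**THEOREM 4.** *Let $h\le1$. For every design, every $g\in Lip_\gamma(c)$ and every $f\in\mathcal F_a(A)$,*

$$E(\hat\sigma_a^2-\hat\sigma_*^2)^2\le C\Big\{h^{2a+4}+\frac1N\Big(bh+\frac1b+\frac{bL^d}N\Big)\Big\},\tag{11}$$

*where $C$ depends only on $a$, $A$ and $\chi$. For any error law with $E[\varepsilon_i^4]\le A$, the same bound holds with $h^4$ in place of $h^{2a+4}$.*

Take $b=2$ and $L=\lfloor(N/4)^{1/d}\rfloor$. The MSE is then $O(N^{-1}+N^{-(2a+4)\gamma/d})$ on $\mathcal F_a(A)$. The same estimator retains the rate $N^{-1}+N^{-4\gamma/d}$ of Theorem 1 for all other error laws. If $\gamma>d/(2a+4)$, the choice $b=\lceil\log N\rceil$ and $L=\lfloor(N/b^2)^{1/d}\rfloor$ gives (3) on $\mathcal F_a(A)$.

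The next theorem shows that the rate cannot be improved.

**THEOREM 5.** *For a separated design, $0<\gamma\le1$, $a\in\mathbb N$ and $A\ge2$,*

$$\mathcal R_N(\mathcal F_a(A))\asymp N^{-1}+N^{-(2a+4)\gamma/d}.$$

*In particular, the uniform $\sqrt N$-rate is attainable on $\mathcal F_a(A)$ if and only if $\gamma\ge d/(2a+4)$.*

**EXAMPLE 2.** Let $g$ be Lipschitz and observed on a grid. For unrestricted errors the $\sqrt N$-rate is attainable exactly for $d\le4$. On $\mathcal F_1(A)$ it is attainable exactly for $d\le6$, and on $\mathcal F_2(A)$ exactly for $d\le8$. Each further derivative of the error density adds two dimensions.

## 5. Conclusions

The smoothness of the signal needed for $\sqrt N$-consistent variance estimation depends on the error law as well as on the dimension. For unknown error laws of order $\lambda<5/2$, any positive Hölder exponent suffices for oracle accuracy. For densities with a jump and $a$ derivatives elsewhere, the exact threshold among exponents $\gamma\le1$ is $d/(2a+4)$. Normal errors are not covered, and by Theorem 1 they cannot be.

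The results are asymptotic. The constants in (9) grow rapidly with $J$, and we make no claim about performance at moderate sample sizes. We have not decided the boundary case $\lambda=5/2$. The analogues of Theorem 5 for corners, and for signals of smoothness greater than 1, also remain open.

## 6. Appendix: Proofs

**Proof of Lemma 1.** Let $I$ be the set of retained indices. Since $\theta_{ji}=-\theta_{ij}$,

$$\hat\sigma_0^2-\frac v2=\frac1n\sum_{i\in I}\varepsilon_i^2-\frac1{|\mathcal P|}\sum_{\mathcal P}\varepsilon_i\varepsilon_j+\frac2{|\mathcal P|}\sum_{\mathcal P}\theta_{ij}\varepsilon_i .$$

The first term differs from $\hat\sigma_*^2$ by a variable with second moment $Var[\varepsilon_i^2](1/n-1/N)$. The second term has second moment $2\sigma^4/|\mathcal P|$, and the third at most $4\sigma^2h^2/n$. As $n\ge N/2$ and $N-n\le bL^d$, part (a) follows.

By symmetry, $M(z)=\int\cosh(z\theta/h)\,d\nu$. Hence $|M(z)-1|\le\cosh1-1<0.6$ for $|z|\le1$. Together with $M(0)=1$, $M'(0)=0$ and $M''(0)=v/h^2$, this gives (b). □

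**Proof of Theorem 2.** By (8), $h\le CN^{-\gamma/(2d)}\le CT^{-2}$. Hence $v\in[0,T^{-2}]$ for large $N$. Note also that $T^{-1/\kappa}=N^{-1}$. All estimates below are uniform in $\omega\in[T,2^{3J+1}T]$.

*Step 1: the mean of $\hat\Phi$.* Let $\Phi=E\hat\Phi$ and $\varphi_\nu(s)=\int\cos(s\theta)\,d\nu=M(\mathrm ihs)$. Then

$$\Phi(\omega)=\int K(u)\,(\varphi_\nu|\varphi|^2)(\omega+Hu)\,du .$$

Choose $m$ with $\lambda_m\ge\lambda+1/\kappa$. For $s\in[T/2,2^{3J+2}T]$, (5) gives

$$(\varphi_\nu|\varphi|^2)(s)=\sum_{p,p'}e^{\mathrm is(x_p-x_{p'})}G_{pp'}(s)+O(T^{-2\lambda}N^{-1}),$$

where

$$G_{pp'}(s)=\varphi_\nu(s)\sum_{j,j'<m}c_{p,j}\,\bar c_{p',j'}\,s^{-\lambda_j-\lambda_{j'}} .$$

Since $|\varphi_\nu^{(k)}|\le h^k\le T^{-k}$, we have $G_{pp'}^{(k)}(s)=O(T^{-2\lambda-k})$ for each $k$. In particular, every derivative of $u\mapsto K(u)G_{pp'}(\omega+Hu)$ is $O(T^{-2\lambda})$.

For $p\ne p'$, integrating by parts $k$ times in $u$ shows that the contribution to $\Phi(\omega)$ is $O(T^{-2\lambda}H^{-k})$. This is $O(T^{-2\lambda}N^{-1})$ for large $k$.

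For $p=p'$, Taylor's formula and the vanishing moments of $K$ show that the contribution is

$$G_{pp}(\omega)+O\big(T^{-2\lambda}(H/T)^{J+1}\big),$$

and $(H/T)^{J+1}\le N^{-1}$ by (8).

Moreover $\varphi_\nu(\omega)\to1$, because $hT\to0$. With $\beta=\sum_p|c_{p,0}|^2>0$ we therefore have

$$\Phi(\omega)=\beta\,\varphi_\nu(\omega)\,\omega^{-2\lambda}\Big\{1+\sum_{\mu\in\Lambda_\kappa}b_\mu\omega^{-\mu}+O(N^{-1})\Big\}\tag{12}$$

for real constants $b_\mu$. In particular, $\Phi(\omega)\asymp T^{-2\lambda}$.

By Lemma 1(b) and Cauchy's estimates,

$$\log\varphi_\nu(\omega)=-\frac v2\omega^2+\sum_{j=2}^Jk_j\omega^{2j}+O\big((hT)^{2J+2}\big),$$

with $k_j$ independent of $\omega$. The remainder is $O(N^{-1})$, since $hT\le C/T$ and $J\ge1/\kappa$.

Now expand the logarithm of the braces in (12). Every exponent that arises is either in $\Lambda_\kappa$ or at least $1/\kappa$. Thus, for real constants $e_\mu$,

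$$\log\Phi(\omega)+\frac v2\omega^2=\log\beta-2\lambda\log\omega+\sum_{j=2}^Jk_j\omega^{2j}+\sum_{\mu\in\Lambda_\kappa}e_\mu\omega^{-\mu}+O(N^{-1}).\tag{13}$$

*Step 2: the variance of $\hat\Phi$.* Write $\hat\Phi(\omega)=|\mathcal P|^{-1}\sum_{\mathcal P}\psi(Y_i-Y_j)$, where $\psi$ is even and bounded by $\int|K|$. Put

$$\psi_1(x)=E\psi(x-\varepsilon_1)=\operatorname{Re}\int K(u)\,e^{\mathrm i(\omega+Hu)x}\,\overline{\varphi(\omega+Hu)}\,du .$$

Hoeffding's decomposition gives

$$\psi(Y_i-Y_j)-E\psi(Y_i-Y_j)=a_{ij}+a_{ji}+r_{ij},$$

where $a_{ij}$ is the centred version of $\psi_1(\varepsilon_i+\theta_{ij})$. The terms $r_{ij}=r_{ji}$ have second moment at most $\sup\psi^2$. They are orthogonal to each other for distinct unordered pairs, and to every function of a single error. Consequently,

$$Var[\hat\Phi(\omega)]\le\frac4n\sup_\theta E\psi_1^2(\varepsilon_1+\theta)+\frac{2\sup\psi^2}{n(b-1)} .$$

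By (5), $|\psi_1|\le CT^{-\lambda}$. By Plancherel's theorem,

$$\int\psi_1^2(x)\,dx\le\frac{2\pi}H\int K^2(u)\,|\varphi(\omega+Hu)|^2\,du\le CT^{-2\lambda}H^{-1}.$$

If $\lambda>1$, then $\varphi$ is integrable, so the errors have a bounded density and $E\psi_1^2(\varepsilon_1+\theta)\le CT^{-2\lambda}H^{-1}$. If $\lambda\le1$, we use the bound $CT^{-2\lambda}$.

Let $X=\max_{0\le l\le3J+1}|\hat\Phi(2^lT)/\Phi(2^lT)-1|$. Since $\Phi\asymp T^{-2\lambda}$, in both cases

$$E[X^2]\le\frac CN\big(T^2+T^{2\lambda-1+\eta}+T^{4\lambda}N^{-1/4}\big).\tag{14}$$

*Step 3: elimination of the unknown powers.* We claim that

$$|\hat v-v|\le CT^{-2}(X+N^{-1}).\tag{15}$$

If $X>1/2$, this holds because $\hat v$ and $v$ both lie in $[0,T^{-2}]$.

Let $X\le1/2$. Then all $\hat\Phi(2^lT)$ are positive, and $|\log\hat\Phi(2^lT)-\log\Phi(2^lT)|\le2X$. By (13), up to an error $O(X+N^{-1})$, the sequence $y_l(v)$ is a linear combination of

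$$1,\qquad l,\qquad(4^j)^l\quad(2\le j\le J),\qquad(2^{-\mu})^l\quad(\mu\in\Lambda_\kappa).$$

Since $\#\Lambda_\kappa\le J$, there is $\rho^0\in[0,1]^J$ whose coordinates include all the numbers $2^{-\mu}$. The scheme $Q_0R_{\rho^0}$ annihilates each of the listed sequences. Let $(\hat v,\hat\rho)$ attain the minimum in (6). Then

$$\max_{0\le l\le J}|(Q_0R_{\hat\rho}\,y(\hat v))_l|\le\max_{0\le l\le J}|(Q_0R_{\rho^0}\,y(v))_l|\le C(X+N^{-1}).$$

Apply $R_{\rho^0}$ to the sequence on the left and $R_{\hat\rho}$ to the sequence in the middle, and evaluate at $l=0$. Each of these polynomials has degree $J$, and its coefficients have absolute sum at most $2^J$. With $S=Q_0R_{\rho^0}R_{\hat\rho}$, it follows that $(Sy(\hat v))_0$ and $(Sy(v))_0$ are both $O(X+N^{-1})$. Their difference is

$$\tfrac12(\hat v-v)\,T^2\,S(4),$$

and $|S(4)|\ge9^J|Q_0(4)|>0$. This proves (15).

*Step 4: conclusion.* With our choice of $b$ and $L$, the bound in Lemma 1(a) is $O(N^{-1}T^{-2})$. Combining it with (14) and (15) gives (9).

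In case (a), $2\lambda-5+\eta<0$ and $T^{4\lambda-4}\le N^{6/25}=o(N^{1/4})$, so the right side of (9) is $o(N^{-1})$. The assertions then follow from $MSE[\hat\sigma_*^2]=\sigma^4(\gamma_4-1)/N$ and the central limit theorem. For (b), each term in the parentheses in (9) is at most $T^{4\lambda}$. □

Both lower bounds rest on the following form of Le Cam's two-point argument. For a separated design put $h_*=\frac12c\,c_0^\gamma N^{-\gamma/d}$.

**LEMMA 2.** *Let $f_0,f_1$ be error densities with variances $\sigma_0^2,\sigma_1^2$. Let $\xi$ be a probability measure on $[-h_*,h_*]$ such that $\int(f_0*\xi-f_1)^2/f_1\le1/N$. Then*

$$\mathcal R_N(\{f_0,f_1\})\ge(\sigma_1^2-\sigma_0^2)^2/12 .$$

**Proof.** Any numbers $\theta_i\in[-h_*,h_*]$ satisfy $|\theta_i-\theta_j|\le c\|t_i-t_j\|^\gamma$. They are therefore the values at the design points of

$$g(x)=\min_i\{\theta_i+c\|x-t_i\|^\gamma\}\in Lip_\gamma(c).$$

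With $\theta_i$ drawn independently from $\xi$ and errors from $f_0$, the observations are i.i.d. with density $f_0*\xi$. With $g=0$ and errors from $f_1$, they are i.i.d. with density $f_1$.

The chi-square divergence between the two joint laws is at most $(1+1/N)^N-1\le e-1$. So their total variation distance $\tau$ is at most $\frac12\sqrt{e-1}<2/3$. For any estimator, the average of the two risks is at least $(1-\tau)(\sigma_1^2-\sigma_0^2)^2/4$. □

**Proof of Theorem 3.** Let $f$ be the equal mixture of the standard logistic density and the centred gamma density with shape $\lambda$ and scale $1/2$. It has order $\lambda$ by Example 1. Moreover $f(x)\asymp e^{-|x|}$, and $f'$ is absolutely continuous.

Write $\|u\|_f^2=\int u^2/f$. The only singularity of $f''$ is at most of the type $x_+^{\lambda-3}$, so $\|f''\|_f<\infty$ because $\lambda>5/2$. The space $C_c^\infty$ is dense for this norm. Translations by at most 1 are uniformly bounded operators, and hence translation is continuous in this norm.

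The functionals $u\mapsto\int x^ju(x)\,dx$, $j=0,1,2$, are continuous for $\|\cdot\|_f$ and linearly independent on $C_c^\infty$. At $f''/2$ they take the values $0,0,1$. Put $\Gamma_1=\sqrt{12\Gamma}$. Approximating $f''/2$, and then adding a small combination of three fixed test functions, we find $u_0\in C_c^\infty$ with these same three moments and

$$\|u_0-f''/2\|_f\le\frac1{2\Gamma_1}.$$

Let $u=\Gamma_1u_0$ and $s^2=\Gamma_1N^{-1/2}$, so that $f_N=f+s^2u_0$. For large $N$, $f_N$ is a centred density with $f_N\ge f/2$, and its variance exceeds that of $f$ by $s^2$.

Let $\xi$ be uniform on $\{-s,s\}$. Since $\gamma<d/4$, we have $s\le h_*$ for large $N$. Taylor's formula gives

$$f*\xi=f+\tfrac12s^2\,f''*\tau_s,$$

where $\tau_s$ is the triangular density on $[-s,s]$. By continuity of translation, $\|f''*\tau_s-f''\|_f\to0$. Hence, for large $N$,

$$\int\frac{(f*\xi-f_N)^2}{f_N}\le2s^4\Big(\frac1{2\Gamma_1}+o(1)\Big)^2\le\frac1N .$$

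Lemma 2 yields $\mathcal R_N(\{f,f_N\})\ge s^4/12=\Gamma/N$. □

**Proof of Theorem 4.** We always have $|\hat v_a-v|\le h^2$. With Lemma 1(a), this proves the last assertion. It also proves (11) when $h$ exceeds a fixed $h_0>0$. We may therefore assume that $h\le h_0$, with $h_0=h_0(a,A)$ as small as required.

*Step 1: the density of $\varepsilon_i-\varepsilon_j$.* This density is $w=f*\check f$, where $\check f(x)=f(-x)$, and $w\le A$. Let $D$ denote the distributional derivative, $\delta_x$ the unit mass at $x$, and $\Delta_{p,j}$ the jump of $f^{(j)}$ at $x_p$. For $1\le k\le a$,

$$D^kf=f^{(k)}+\sum_p\sum_{l=0}^{k-1}\Delta_{p,k-1-l}\,D^l\delta_{x_p},\tag{16}$$

and the analogous formula holds for $\check f$.

Insert (16) with $k=a$ into $D^{a+1}w=D^af*D\check f$. The term $f^{(a)}*D\check f$ is a bounded function, because $D\check f$ is a finite signed measure. The remaining terms are

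$$\Delta_{p,a-1-l}\,(D^{l+1}\check f)(\cdot-x_p),\qquad 0\le l\le a-1 .$$

By (16) for $\check f$, each of them is a bounded function plus derivatives of order at most $l$ of point masses at the points $x_p-x_{p'}$. Only those with $p'=p$ lie in $(-1/A,1/A)$, and the jump of $\check f$ at $-x_p$ is $-\Delta_{p,0}$. On that interval we therefore have

$$D^{a+1}w=\varrho+\sum_{l=0}^{a-1}\beta_l\,D^l\delta_0,\qquad\sup|\varrho|+\sum_l|\beta_l|\le C,\qquad\beta_{a-1}=-\sum_p\Delta_{p,0}^2\le-\frac1A .\tag{17}$$

*Step 2: factorization.* Let $|\theta|\le h$ and $|z|\le2$. The test function

$$x\mapsto\chi\Big(\frac{x+\theta}h\Big)e^{z(x+\theta)/h}$$

is bounded, is supported in $[-3h,3h]\subset(-1/A,1/A)$, and equals $e^{z(x+\theta)/h}$ near $x=0$. Applying (17) to it gives

$$E\,\psi_z\Big(\frac{\varepsilon_1-\varepsilon_2+\theta}h\Big)=(-h)^{a+1}\Big\{e^{z\theta/h}\sum_{l=0}^{a-1}\beta_l\Big(-\frac zh\Big)^l+O(h)\Big\}.$$

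Put

$$V=(-1)^{a+1}h^{-2}\hat U,\qquad B(z)=\sum_{l=0}^{a-1}\beta_l\,h^{a-1-l}(-z)^l .$$

Averaging over $\nu$, we obtain

$$E\,V(z)=M(z)B(z)+O(h^a),\qquad|z|\le2 .\tag{18}$$

For small $h_0$, (17) implies $|B(z)|\ge|z|^{a-1}/(2A)$ on $|z|\ge1$. Thus $z^{-2}B'/B$ is analytic on $|z|\ge1$ and is $O(|z|^{-3})$ at infinity, so its integral over the unit circle vanishes. By Lemma 1(b),

$$\frac{h^2}{2\pi\mathrm i}\oint_{|z|=1}\frac{(MB)'(z)}{(MB)(z)}\,\frac{dz}{z^2}=h^2(\log M)''(0)=v .\tag{19}$$

*Step 3: the stochastic error.* For $|z|\le2$ the function $\psi_z$ is bounded and supported in $[-2,2]$. Since $w\le A$,

$$E\big|\psi_z((Y_i-Y_j)/h)\big|^2\le Ch .$$

The same bound holds for the average over the pairs in one block. There are $n/b$ independent blocks, so $E|V(z)-EV(z)|^2\le Cbh^{-3}/N$.

Let $r=V-MB$, which is entire, and $X=\max_{|z|=1}(|r|+|r'|)$. Cauchy's formula on the circle $|z|=2$ and (18) give

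$$E[X^2]\le C\big(h^{2a}+bh^{-3}/N\big).$$

On the unit circle, $|MB|\ge1/(5A)$ and $|(MB)'|\le C$. If $X\le1/(10A)$, then $V$ has no zero there and

$$\Big|\frac{V'}V-\frac{(MB)'}{MB}\Big|\le CX .$$

Since $V'/V=\hat U'/\hat U$ and $v\in[0,h^2]$, (10) and (19) yield $|\hat v_a-v|\le Ch^2X$. If $X>1/(10A)$, the same inequality follows from $|\hat v_a-v|\le h^2$. Hence

$$E(\hat v_a-v)^2\le C\big(h^{2a+4}+bh/N\big),$$

and Lemma 1(a) completes the proof. □

**Proof of Theorem 5.** The upper bound is Theorem 4 with $b=2$ and $L=\lfloor(N/4)^{1/d}\rfloor$.

For the lower bound, let $f_0$ be the uniform density on $[-1/2,1/2]$, which belongs to $\mathcal F_a(A)$. Fix a symmetric probability density $\zeta\in C_c^\infty$ supported in $(-1/2,1/2)$. Below, $\alpha>0$ is a sufficiently small constant and $N$ is large.

First take $f_1=f_0+\alpha N^{-1/2}\zeta''$ and $\xi=\delta_0$. Then $f_1\in\mathcal F_a(A)$, the variances differ by $2\alpha N^{-1/2}$, and $\int(f_0-f_1)^2/f_1\le1/N$. Lemma 2 gives a lower bound of order $N^{-1}$.

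Next put $\zeta_*(x)=h_*^{-1}\zeta(x/h_*)$ and $\epsilon=\alpha h_*^a$, and take

$$\xi=(1-\epsilon)\,\delta_0+\epsilon\,\zeta_*(x)\,dx,\qquad f_1=f_0*\xi=(1-\epsilon)f_0+\epsilon\,f_0*\zeta_* .$$

The function $f_0*\zeta_*$ is smooth. Its $j$th derivative has supremum and $L^1$ norm at most $h_*^{-j}\int|\zeta^{(j)}|$. Hence $f_1$ satisfies Definition 3(i) for small $\alpha$. It is centred, is supported in $[-1,1]$, and has jumps of size $1-\epsilon$ at $\pm1/2$. So $f_1\in\mathcal F_a(A)$.

The integral in Lemma 2 is now zero, while the two variances differ by

$$\alpha\,h_*^{a+2}\int x^2\zeta(x)\,dx .$$

This gives a lower bound of order $h_*^{2a+4}\asymp N^{-(2a+4)\gamma/d}$. □
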